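# SEQUENTIAL QUADRATIC PROGRAMMING AT THE RATE $2^{-ck^2}$: ALGORITHMS FOR STRONGLY CONVEX PROGRAMS AND A MATCHING ORACLE LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

We ask how many quadratic programming subproblems are needed to minimize $f+\psi$ over $R^n$ subject to $m$ smooth convex inequality constraints. Here $f$ is smooth and strongly convex, a Lagrange multiplier is assumed to exist, and $\psi$ is a closed convex function which is kept unchanged in each subproblem. Given bounds on the data, our algorithm has error $2^{-\Omega(k^2/r)}$ after $k$ subproblems, where $r=\min\{m,n(n+1)/2\}$, once an initial phase of explicit length is over. No linear independence, strict complementarity or error bound is used. The algorithm computes centers of gravity; ellipsoid updates can be used instead, with $r^2$ in place of $r$. A variable metric version uses first derivatives only and has $mn$ in place of $r$.

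Conversely, consider any algorithm, possibly randomized, which has access to $\psi$ only through convex subproblems with a bounded number of linear inequalities. For $n=2m$ its worst-case error is at least $2^{-O(k^2/m+ck)}$, with $c$ depending on $m$ and that bound, even if it knows $f$ and the constraints completely. In this model the number of subproblems needed for a small error $\varepsilon$ is of exact order $\sqrt{m\log(1/\varepsilon)}$.

## 1. Introduction

This paper is concerned with the problem

$$(P)\qquad \text{minimize } f(x)+\psi(x)\quad\text{subject to } g_i(x)\le 0,\quad i=1,\dots,m,$$

where $m\ge1$, the functions $f,g_i$ are twice continuously differentiable on $R^n$, and $\psi$ is closed, proper and convex. The term $\psi$ holds whatever the subproblem solver treats exactly, such as bounds, linear constraints or cone constraints. The classical case is $\psi=0$.

Han [8] showed that a sequence of quadratic programs with a variable metric solves the classical problem superlinearly near a regular solution. He offered this as a cheaper alternative to the quadratically convergent algorithm of Wilson [19]. Both rates rest on the inverse of the Jacobian of the Kuhn-Tucker equations, which can be arbitrarily large when second derivatives and multipliers are of order one. They therefore leave two questions open. How many quadratic programs does a nonlinear program cost in the worst case? How much of that cost do second derivatives save?

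We answer these questions for convex problems which have a strongly convex $f$, bounded Lipschitz Hessians and a multiplier. Bounds on these quantities and on the initial error are taken as known.

1. After an initial phase whose length does not depend on $\varepsilon$, error $\varepsilon$ in $x$ is reached with $O(\sqrt{r\log(1/\varepsilon)})$ subproblems, where $r=\min\{m,n(n+1)/2\}$. No constant depends on the constraint gradients or on $\psi$.
2. For $n=2m$ and small $\varepsilon$ this is optimal, in both $m$ and $\varepsilon$, among algorithms that see $\psi$ only through convex subproblems of bounded size. Even with two variables and one constraint, no such algorithm has R-order greater than one on every problem.
3. The same dependence on $\varepsilon$ is attained with a rank-one secant update and one evaluation of first derivatives per subproblem. In this model, second derivatives can save only a factor depending on the dimensions.

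The first result also holds locally for nonconvex problems under second-order sufficiency, provided that the subproblems are solved globally.

Section 2 describes the algorithm and its relation to earlier work. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 supplies the updates, and Section 6 contains comments.

We write $L(x,u)=f(x)+u^Tg(x)$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm; other norms carry subscripts. Superscripts distinguish vectors, and logarithms are to base 2.

## 2. The algorithm

Let $x^*$ be a feasible point with finite value $F^*=f(x^*)+\psi(x^*)$. We are given $x^0$ and a positive number $t_0\ge\|x^0-x^*\|$. Let $\Omega$ be the closed ball of radius $2\sqrt n\,t_0$ about $x^*$, and let $U=\{u\ge0:\|u\|_1\le D\}$. We use two assumptions, with constants $\alpha,K,D>0$ and $M,\gamma\ge0$.

**(A1)** For $x,x'\in\Omega$ and $u,u'\in U$,
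$$\|\nabla_{xx}L(x,u)-\nabla_{xx}L(x',u')\|\le M\|x-x'\|+K\|u-u'\|_1 .$$

**(A2)** There is $u^*\in U$ such that each $x\in\Omega$ has a vector $u(x)\in U$ with $\|u(x)-u^*\|_1\le\gamma\|x-x^*\|$ and
$$L(x,u(x))+\psi(x)\ge F^*+\alpha\|x-x^*\|^2 .$$

If $f-\alpha\|\cdot\|^2$ and the $g_i$ are convex and $(x^*,u^*)$ is a Kuhn-Tucker pair with $u^*\in U$, then (A2) holds everywhere with $\gamma=0$.

The algorithm keeps track of multipliers through their effect on the Hessian. We use either of two maps $\pi_x:R^m\to R^r$, both affine in $u$:

- (a) $r=m$ and $\pi_x(u)=mKu$;
- (b) $r=n(n+1)/2$ and $\pi_x(u)$ is $n$ times the upper triangle of $\nabla_{xx}L(x,u)$.

In both cases (A1) gives, on $\Omega\times U$,

$$\|\nabla_{xx}L(x,u)-\nabla_{xx}L(x,u')\|\le\|\pi_x(u)-\pi_x(u')\|_\infty,\tag{2.1}$$

$$\|\pi_x(u)-\pi_{x'}(u')\|_\infty\le r\,(M\|x-x'\|+K\|u-u'\|_1).\tag{2.2}$$

For $v\in R^r$ and $\rho>0$ put

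$$B=\{u\in U:\ \|\pi_x(u)-v\|_\infty\le\rho\}.\tag{2.3}$$

If $B$ is nonempty and $H$ is symmetric, define

$$q_H(s)=f(x)+\nabla f(x)^Ts+\tfrac12s^THs+\max_{u\in B}u^T\big(g(x)+\nabla g(x)^Ts\big).$$

Our subproblem is

$$Q(x,H,B,t):\qquad \text{minimize } q_H(s)+\psi(x+s)\quad\text{subject to }\|s\|_\infty\le t .$$

By linear programming duality, for every $c\in R^m$,

$$\max_{u\in B}u^Tc=\min_{w\in R^r}\Big\{\rho\|w\|_1+\max_{u\in U}\big[u^Tc-w^T(\pi_x(u)-v)\big]\Big\}.\tag{2.4}$$

The set $U$ has $m+1$ vertices. Hence, apart from $\psi$, the subproblem is a quadratic program with $m+1+2r+2n$ inequalities. It is convex when $H\succeq0$. If also $\psi=0$, then a solution of Han's subproblem which satisfies $\|s\|_\infty\le t$ and has a multiplier in $B$ solves ours.

The vector $v$ will be the center of a convex body $W\subset R^r$. Write $h(w)=\max_{z\in W}w^T(z-v)$.

**Definition 2.1:** A *localization rule of index $p_0$* consists of a class of convex bodies that includes the balls, an interior center for each body, and an update. For each $W$ and $w\ne0$ the update gives a body $W^+$ of the class with

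$$W^+\supset\{z\in W:\ w^T(z-v)\ge-h(w)/(6r)\},\qquad \operatorname{vol}W^+\le2^{-r/(3p_0)}\operatorname{vol}W.\quad\square$$

Lemma 5.1 will show that centers of gravity give $p_0=r$ and ellipsoids give $p_0=3r^2$. Fix a rule and a positive integer $p$, and set

$$\rho_0=\frac{\alpha}{224\,rn},\qquad R_*=\sqrt r\,(\rho_0+rKD),\qquad \Lambda=\log\frac{2R_*}{\rho_0}\ge1 .$$

**Algorithm**

*Step 1.* Set $x=x^0$, $t=t_0$, $\rho=\rho_0$. Let $W$ be the ball of radius $R_*$ about $\pi_{x^0}(0)$.

*Step 2.* Let $v$ be the center of $W$ and define $B$ by (2.3). If $B$ is empty, find by separation a vector $w\neq0$ with $w^T(\pi_x(u)-v)\ge\rho\|w\|_1$ for all $u\in U$, and go to Step 6.

*Step 3.* Choose $\hat u\in B$ and a symmetric $H$ with $\|H-\nabla_{xx}L(x,\hat u)\|\le\rho$. Let $s$ be a global solution of $Q(x,H,B,t)$ and put $\bar x=x+s$.

*Step 4.* Let $w$ attain the minimum in (2.4) for $c=g(\bar x)$. If $h(w)>48\,rn\rho t^2$, go to Step 6.

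*Step 5 (move).* Replace $x$ by $\bar x$ and $t$ by $\frac t2\sqrt{\rho/\rho_0}$. After every $p$-th move, halve $\rho$. Go to Step 2.

*Step 6 (cut).* Replace $W$ by $W^+$ and go to Step 2. □

An iteration ends with a move or a cut, and $x^k$ is the value of $x$ after $k$ iterations. Each iteration solves at most one subproblem and two linear programs. The linear programs do not involve $\psi$.

The idea is that on the small set $B$ one matrix represents all Hessians of the Lagrangian to within $O(\rho)$. A subproblem then either reduces the error bound by a factor of order $\sqrt\rho$ or shows that $B$ is in the wrong place. With centers of gravity the second event can occur only $O(r\log(1/\rho))$ times. Balancing this against $\log(1/\varepsilon)/\log(1/\rho)$ moves produces the square root.

Han's regularity assumptions have been weakened several times. Bonnans [4] needs a unique multiplier and second-order sufficiency. For the stabilized method of Wright [20], Fernández and Solodov [5] need only the latter condition, and Hang and Sarabi [9] extend this to piecewise linear-quadratic problems. Mohammadi, Mordukhovich and Sarabi [13] treat nonpolyhedral constraints, assuming a unique multiplier and a calm multiplier mapping. All these results rest on a Lipschitzian error bound for the Kuhn-Tucker system, and their constants depend on it.

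The published bounds known to us which avoid such a constant, and use quadratic subproblems of fixed size, give at best a linear rate. See Nesterov [15, Section 2.3] and, without strong convexity, Alves, Monteiro and Svaiter [1]. Faster convergence is possible with quadratically constrained subproblems (Anitescu [2]), or with polyhedral approximations whose size grows like $\log(1/\varepsilon)$ (Ben-Tal and Nemirovski [3]).

Several of our ingredients are borrowed. Confining the multipliers to a box recalls the Boxstep method [11]. Centers of gravity, shallow ellipsoid cuts, and lower bounds built from nested convex cones are classical; see Nemirovski and Yudin [14]. Cutting planes in the multiplier space were used by Usmanova et al. [18] and Xu [21], who need a number of Lagrangian minimizations proportional to $\log(1/\varepsilon)$. Here the cuts serve only to locate the Hessian, and far less accuracy is needed for that. The idea of deriving a superlinear rate from a bound on the errors of a learning procedure appears in Jiang and Mokhtari [10], for strongly monotone equations.

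## 3. Convergence Theorems

Throughout this section (A1) and (A2) hold. Put $v^*=\pi_{x^*}(u^*)$, and let $C(\rho)$ be the cube $\{z:\|z-v^*\|_\infty\le\rho/2\}$. We require of the starting point that

$$4r\sqrt n\,(M+K\gamma)\,t_0\le\rho_0 .\tag{3.1}$$

We shall show that the algorithm maintains

$$\|x-x^*\|\le t\le t_0,\qquad 4r\sqrt n\,(M+K\gamma)\,t\le\rho,\qquad C(\rho)\subset W.\tag{3.2}$$

These relations hold after Step 1, because (2.2) and (3.1) give $\|v^*-\pi_{x^0}(0)\|_\infty\le\rho_0/2+rKD$.

Under (3.2) the step $s^*=x^*-x$ is feasible for the subproblem and has a finite value, so a solution exists. Every feasible step satisfies $\|s\|\le\sqrt n\,t$ and $\|x+s-x^*\|\le2\sqrt n\,t$. Write $F_B(x)=\max_{u\in B}L(x,u)$.

**Lemma 3.1:** Assume (3.2). Let $\hat u\in B$, and let $A$ be symmetric with $\|A-\nabla_{xx}L(x,\hat u)\|\le\rho$. Then

$$|F_B(x+s)-q_A(s)|\le2n\rho t^2\qquad\text{whenever }\|s\|_\infty\le t.\tag{3.3}$$

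Moreover, the point computed in Step 3 satisfies

$$\|\bar x-x\|_\infty\le t,\qquad F_B(\bar x)+\psi(\bar x)\le F^*+8n\rho t^2.\tag{3.4}$$

**Proof:** By (2.1), $\|A-\nabla_{xx}L(x,u)\|\le3\rho$ for every $u\in B$. Also $M\|s\|\le\rho$. Hence $L(x+s,u)$ differs from $L(x,u)+\nabla_xL(x,u)^Ts+\frac12s^TAs$ by at most $2\rho\|s\|^2$. Maximizing over $B$ gives (3.3).

Now take $A=H$ and compare $s$ with $s^*$ in the subproblem. Since $g(x^*)\le0$ we have $F_B(x^*)\le f(x^*)$. Two applications of (3.3) give (3.4), even with 4 in place of 8. □

The spare factor of two will be used in Section 5.

**Lemma 3.2:** Suppose that (3.2) holds at the start of an iteration and that $\bar x$, if computed, satisfies (3.4). Then (3.2) holds at the end of the iteration.

**Proof:** If $B$ is empty, use $u=u^*$ in the inequality of Step 2. By (2.2), $\|\pi_x(u^*)-v^*\|_\infty\le\rho/2$. Thus $w^T(z-v)\ge0$ on $C(\rho)$, and the cut retains this cube.

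Otherwise put $\Delta=8n\rho t^2$ and $u=u(\bar x)$. By (A2), (3.4) and the choice of $w$,

$$\alpha\|\bar x-x^*\|^2-\Delta\le L(\bar x,u)-F_B(\bar x)\le w^T(\pi_x(u)-v)-\rho\|w\|_1 .$$

By (2.2) and (3.2),
$$\|\pi_x(u)-v^*\|_\infty\le r(Mt+2K\gamma\sqrt n\,t)\le\rho/2.$$
So every $z\in C(\rho)$ is within $\rho$ of $\pi_x(u)$ in the maximum norm, and

$$w^T(z-v)\ge\alpha\|\bar x-x^*\|^2-\Delta\qquad\text{for all }z\in C(\rho).\tag{3.5}$$

If a cut is made, then $h(w)>6r\Delta$. Hence $w\ne0$, and (3.5) gives $C(\rho)\subset W^+$.

If a move is made, then $h(w)\le6r\Delta$. Taking $z=v^*\in W$ in (3.5) gives

$$\|\bar x-x^*\|^2\le\frac{7r\Delta}{\alpha}=\frac{t^2}{4}\,\frac{\rho}{\rho_0},$$

which is the square of the new $t$. A move at least halves $t$ and at most halves $\rho$, so the other relations persist. □

**Lemma 3.3:** If (3.2) holds after $j$ moves and $\ell$ cuts, then

$$t\le t_0\,2^{-j^2/(4p)},\qquad \ell\le3p_0\,(\Lambda+j/p).$$

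**Proof:** Number the moves $i=0,\dots,j-1$. Move $i$ multiplies $t$ by $2^{-1-\lfloor i/p\rfloor/2}\le2^{-(i+1)/(2p)}$, which gives the first bound. The body $W$ contains a cube of side $\rho\ge\rho_02^{-j/p}$. Therefore
$$(\rho_02^{-j/p})^r\le2^{-\ell r/(3p_0)}(2R_*)^r,$$
which gives the second. □

**Theorem 3.4:** Assume (A1), (A2) and (3.1), and take $p=p_0$. Then the algorithm is well defined, and

$$\|x^k-x^*\|\le t_0\,2^{-(k-3p\Lambda)^2/(64p)}\qquad\text{for all }k\ge3p\Lambda.\tag{3.6}$$

**Proof:** By Lemmas 3.1 and 3.2, (3.2) always holds. Lemma 3.3 gives $k=j+\ell\le4j+3p\Lambda$. Insert $j\ge(k-3p\Lambda)/4$ in the bound for $t$. □

With centers of gravity and the smaller of the two values of $r$, we have
$$p=\min\{m,\,n(n+1)/2\},\qquad \Lambda=O(\log(2n+KD/\alpha)).$$
No estimate of the multiplier is needed beyond the bound $D$. For convex problems the restriction on $x^0$ can also be removed.

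**Corollary 3.5:** Let $f-\alpha\|\cdot\|^2$ and the $g_i$ be convex, and let $(x^*,u^*)$ be a Kuhn-Tucker pair with $u^*\in U$. Suppose that (A1) and $\nabla_{xx}L\preceq\beta I$ hold on $R^n\times U$. For any $x^0$ and positive $t_0\ge\|x^0-x^*\|$, let $k_0\ge0$ be the least integer with

$$4r\sqrt n\,Mt_0\,(1+2\alpha/\beta)^{-k_0/2}\le\rho_0 .$$

Then, for $0<\varepsilon<t_0$, a point within $\varepsilon$ of $x^*$ is found with at most

$$k_0+\Big\lceil3p_0\Lambda+8\sqrt{p_0\log(t_0/\varepsilon)}\Big\rceil$$

convex subproblems. If $f$ and the $g_i$ are quadratic, we may take $M=0$ and $k_0=0$.

**Proof:** Begin with $k_0$ steps of the classical linearization method: replace $x$ by $\bar x=x+s$, where $s$ solves $Q(x,\beta I,U,\infty)$. The objective of this subproblem is $\beta$-strongly convex. At $s$ it is at least
$$L(\bar x,u^*)+\psi(\bar x)\ge F^*+\alpha\|\bar x-x^*\|^2.$$
At $s^*$ it is at most $F^*+\frac\beta2\|x-x^*\|^2$, by convexity. Hence
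$$(\beta+2\alpha)\|\bar x-x^*\|^2\le\beta\|x-x^*\|^2.$$
After $k_0$ such steps Theorem 3.4 applies, with $\gamma=0$ and $H=\nabla_{xx}L(x,\hat u)\succeq0$. □

**Corollary 3.6:** Let $\psi=0$, and let $f$ and the $g_i$, not necessarily convex, have locally Lipschitz Hessians. Let $(x^*,u^*)$ be a Kuhn-Tucker pair with $\|u^*\|_1<D$. Suppose that $d^T\nabla_{xx}L(x^*,u^*)d>0$ for every $d\ne0$ such that $\nabla f(x^*)^Td\le0$ and $\nabla g_i(x^*)^Td\le0$ for all active $i$. Then, with suitable constants and $p=p_0$, (3.6) holds whenever $\|x^0-x^*\|\le t_0$ and $t_0$ is small enough. The subproblems, which must be solved globally, may be nonconvex.

**Proof:** The stated condition implies quadratic growth of the augmented Lagrangian [16]. That is, for some $c,\alpha>0$ and all $x$ near $x^*$,

$$\max_{u\ge0}\Big\{L(x,u)-\frac1{2c}\|u-u^*\|^2\Big\}\ge f(x^*)+\alpha\|x-x^*\|^2 .$$

The maximizer $u(x)=(u^*+cg(x))_+$ is locally Lipschitz and equals $u^*$ at $x^*$. This gives (A2), and Theorem 3.4 applies. □

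## 4. Optimality of the Rate of Convergence

We first specify the algorithms to which the lower bound applies.

**Definition 4.1:** An *$N$-query* is a proper function $q(x)=\inf_yG(x,y)$, where $G$ is a convex quadratic function restricted by linear equations and at most $N$ linear inequalities. The number of auxiliary variables $y$ is arbitrary. The *answer* is the set of all minimizers of $q+\psi$, together with the value and the subdifferential of $\psi$ at each of them.

An *$N$-algorithm* knows $f$ and $g$, and learns about $\psi$ only from answers to $N$-queries. It may be randomized and may do unlimited computation. After $k$ queries it outputs a point $x^k$. □

This includes the methods of Wilson and Han with positive semidefinite matrices, when $\psi$ is added to their subproblems. It also includes our algorithm when $H\succeq0$.

An $N$-query is closed and convex [17, Chapter 11]. By the Kuhn-Tucker conditions, the graph of $\partial q$ is a union of at most $2^N$ polyhedra, one for each active set. The graph is also maximal monotone. We shall use Minty's theorem [12]: if $\mathcal G\subset R^n\times R^n$ is maximal monotone and $\lambda>0$, then $(y,\zeta)\mapsto y+\lambda\zeta$ maps $\mathcal G$ bijectively onto $R^n$. By monotonicity, differences of points of $\mathcal G$ satisfy

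$$\|\delta y\|^2+\lambda^2\|\delta\zeta\|^2\le\|\delta y+\lambda\,\delta\zeta\|^2 .\tag{4.1}$$

Take $n=2m$, write $x=(a,b)$ with $a,b\in R^m$, and fix

$$f(x)=\tfrac12\|x\|^2,\qquad g_i(x)=\tfrac12a_i^2-b_i .$$

Let $\mathcal P_m$ be the class of these problems in which $\psi$ is finite and convex and there is a Kuhn-Tucker pair with $x^*\in[0,1]^{2m}$ and $u^*\in[1,3]^m$.

**Theorem 4.2:** There is an absolute constant $C$ with the following property. For all $m\ge1$ and $N\ge0$ there is a probability distribution on $\mathcal P_m$ under which every $N$-algorithm satisfies, with probability greater than $1/2$,

$$\|x^k-x^*\|\ge2^{-C(k^2/m+kN+k\log 2m)}\qquad\text{for all }k\ge1.\tag{4.2}$$

The proof uses a nested sequence of polyhedral cones whose vertices lie on the curved surface $g=0$. Each vertex comes with two possible ranges of slopes. A query that reaches the vertex for both ranges must nearly have a kink there. Its near-kinks lie close to at most $2^N$ hyperplanes, and these miss most of the surface.

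**The construction.** Products and powers of vectors are taken componentwise. Put

$$J=2^{N+2},\qquad\theta=2^{-17}J^{-4}m^{-2},\qquad\mu_j=\frac{9^{-j/m}}{25m},\qquad\tau_j=\frac{\theta\mu_j}4 .$$

Let $d_0=1/2$ and $d_{j+1}=d_j\,\theta\mu_j\mu_{j+1}/(176m)$. Then $d_{j+1}\le d_j/(4J)$ and

$$d_j=\tfrac12\,9^{-j^2/m}\Big(\frac{\theta}{110000\,m^3}\Big)^j.\tag{4.3}$$

Start with $a^0=0$ and the box $I_0=[1,2]^m$. For $j=0,1,\dots$, *choice $j$* consists of a grid point $\omega^j\in\{1/J,2/J,\dots,1\}^m$ and a sign. Set
$$a^{j+1}=a^j+d_j\omega^j,\qquad z^j=(a^j,(a^j)^2/2).$$
All $a^j$ lie in $[0,1]^m$.

To obtain $I_{j+1}$ from $I_j$, replace side number $1+(j\bmod m)$ by its second or its fourth fifth, according to the sign. From each end of every other side remove the fraction $1/(5m)$ of its length. Since $(1-2/(5m))^m\ge3/5$, all sides of $I_j$ have length at least $9^{-j/m}/5$. Consequently
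$$I_{j+1}+[-\mu_j,\mu_j]^m\subset I_j,$$
and the two candidates for $I_{j+1}$ are at distance at least $\mu_j$.

For points $x=(a,b)$ and slopes $\xi=(\xi',\eta)$ define the scaled coordinates

$$S_jx=\Big(\frac a{d_j},\ \frac{b-a^ja}{d_j^2}\Big),\qquad T_j\xi=\Big(\frac{\xi'+\eta a^j+a^j+(a^j)^3/2}{d_j},\ \eta\Big).$$

Direct calculation gives

$$(\xi-\tilde\xi)^Tx=d_j^2\,(T_j\xi-T_j\tilde\xi)^TS_jx,\tag{4.4}$$

$$S_j(z^{j+1}-z^j)=(\omega^j,(\omega^j)^2/2),\qquad\|S_jx\|_1\le2\frac{d_{j+1}}{d_j}\|S_{j+1}x\|_1 .\tag{4.5}$$

Define

$$\Xi_j=T_j^{-1}\big([-7,7]^m\times I_j\big),\qquad X_j=\{x:\ \|S_j(x-z^j)\|_1\le22m/\mu_j\}.$$

Let $\sigma_j$ be the support function of $\Xi_j$. Finally put $\varphi_0=\sigma_0$ and

$$\varphi_{j+1}(x)=\varphi_j(z^{j+1})+d_j^2+\sigma_{j+1}(x-z^{j+1}),\qquad\psi=\sup_j\varphi_j .$$

The objects $X_j$, $\Xi_j$ and $\varphi_j$ depend only on the first $j$ choices.

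**Lemma 4.3:** For every sequence of choices, $\psi$ is convex and Lipschitz, and:

(i) $\psi=\max_{i\le j}\varphi_i$ outside $X_j$;

(ii) $\partial\psi(x)\subset\Xi_j$ for $x\in X_j$;

(iii) the problem belongs to $\mathcal P_m$, and its solution is $x^*=\lim z^j$.

**Proof:** For a scalar $\eta\in[1,2]$, the function $\eta a+a+a^3/2$ has Lipschitz constant at most 5 on $[0,1]$. Since $7d_{j+1}\le d_j$,

$$T_j\Xi_{j+1}\subset[-6,6]^m\times I_{j+1}.\tag{4.6}$$

Thus $T_j\Xi_{j+1}+[-\mu_j,\mu_j]^{2m}\subset T_j\Xi_j$. By (4.4), for all $y$ and all $\xi,\tilde\xi\in\Xi_j$,

$$\sigma_j(y)\ge\sigma_{j+1}(y)+\mu_jd_j^2\|S_jy\|_1,\qquad|(\xi-\tilde\xi)^Ty|\le14d_j^2\|S_jy\|_1 .\tag{4.7}$$

Put $e=z^{j+1}-z^j$, so that $\|S_je\|_1\le3m/2$. Subadditivity and (4.7) give

$$\begin{aligned}\varphi_{j+1}(x)-\varphi_j(x)&\le d_j^2+\sigma_j(e)+\sigma_{j+1}(-e)+\sigma_{j+1}(x-z^j)-\sigma_j(x-z^j)\\&\le d_j^2\big(22m-\mu_j\|S_j(x-z^j)\|_1\big).\end{aligned}$$

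So $\varphi_{j+1}<\varphi_j$ outside $X_j$.

By (4.5) and the definition of $d_{j+1}$,

$$\|S_j(x-z^{j+1})\|_1\le\tau_j\qquad\text{for }x\in X_{j+1}.\tag{4.8}$$

In particular $X_{j+1}\subset X_j$, and (i) follows. For $x\in X_{j+1}$ we also have

$$\varphi_{j+1}(x)-\varphi_j(x)\ge d_j^2+\sigma_{j+1}(x-z^{j+1})-\sigma_j(x-z^{j+1})\ge d_j^2(1-14\tau_j)>0 .$$

Hence $\psi=\sup_{i\ge j}\varphi_i$ on a neighborhood of $X_j$.

Each $\varphi_i$ with $i\ge j$ satisfies $\varphi_i(x)\le\varphi_i(x')+\sigma_j(x-x')$, and so does their supremum. For $j=0$, together with (i), this shows that $\psi$ is finite and Lipschitz. For general $j$ it gives (ii).

The limit $x^*=(a^*,(a^*)^2/2)$ lies in every $X_j$. So a subgradient $\xi=(\xi',\eta)$ of $\psi$ at $x^*$ lies in every $\Xi_j$. Letting $j\to\infty$ gives
$$\xi'=-\eta a^*-a^*-(a^*)^3/2.$$
With $u^*=\eta+(a^*)^2/2\in[1,3]^m$ we get $\nabla_xL(x^*,u^*)+\xi=0$ and $g(x^*)=0$. This proves (iii). □

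We say that a query $q$ *reaches level $j$* if $-\xi\in\partial q(x)$ for some $x\in X_j$ and $\xi\in\Xi_j$. If it does not, then by (ii) no minimizer of $q+\psi$ lies in the closed set $X_j$. By (i), the whole answer is then determined by the first $j$ choices.

**Lemma 4.4:** Fix the first $j$ choices and an $N$-query $q$. If choice $j$ is uniformly distributed, then $q$ reaches level $j+1$ with probability at most $3/4$.

**Proof:** Call a grid point $\omega$ *bad* if $q$ reaches level $j+1$ for both signs. It suffices to show that at most half of the grid points are bad. Write $\tau=\tau_j$ and $Y(\omega)=(\omega,\omega^2/2)$. By (4.4), the set

$$\mathcal G=\{(S_j(x-z^j),\,-T_j\xi):\ -\xi\in\partial q(x)\}$$

is maximal monotone. It is a union of at most $2^N$ polyhedra, which we call pieces.

Let $\omega$ be bad. By (4.5), (4.6) and (4.8) there are points $(y^\pm,\zeta^\pm)\in\mathcal G$ with

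$$\|y^\pm-Y(\omega)\|\le\tau,\qquad\|\zeta^\pm\|\le7\sqrt m,\qquad\|\zeta^+-\zeta^-\|\ge\mu_j .$$

Take $\lambda=\tau/(7\sqrt m)$. The segment joining the two points $y^\pm+\lambda\zeta^\pm$ has length at most $4\tau$. By Minty's theorem its preimage in $\mathcal G$ is a polygonal path, each edge of which lies in one piece. By (4.1), all points of the path satisfy

$$\|y-Y(\omega)\|\le3\tau,\qquad\|\zeta\|\le21\sqrt m .\tag{4.9}$$

The $y$-component of the path has length at most $4\tau=\theta\mu_j$. The $\zeta$-component has length at least $\mu_j$. So some edge has a direction $(y^0,\nu)$ with $\|\nu\|=1$ and $\|y^0\|\le\theta$. Assign $\omega$ to a piece containing such an edge.

Now fix a piece to which some point is assigned, and fix one such direction $(y^0,\nu)$ in it. Let $V$ be the linear space parallel to the piece. Every element of $V$ is a multiple of a difference of two points of the piece, so $y^T\zeta\ge0$ on $V$.

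If $\omega$ and $\omega'$ are both assigned to this piece, then (4.9) provides $(y,\zeta)\in V$ with

$$\|y-(Y(\omega)-Y(\omega'))\|\le6\tau,\qquad\|y\|\le2\sqrt m,\qquad\|\zeta\|\le42\sqrt m .$$

The polynomial $(y+sy^0)^T(\zeta+s\nu)$ is nonnegative for all real $s$. Its discriminant gives
$$|\nu^Ty+\zeta^Ty^0|\le2\sqrt{84m\theta}.$$
Therefore

$$|\nu^T(Y(\omega)-Y(\omega'))|\le2\sqrt{84m\theta}+42\sqrt m\,\theta+6\tau\le\kappa:=64\sqrt{m\theta}.\tag{4.10}$$

Choose $i$ such that $A=\nu_i$ and $A'=\nu_{m+i}$ satisfy $A^2+A'^2\ge1/m$. Suppose that three points assigned to the piece differ only in coordinate $i$, where they take the values $s_1<s_2<s_3$. Then (4.10) gives

$$|A+A'(s_1+s_2)/2|\le J\kappa,\qquad|A+A'(s_2+s_3)/2|\le J\kappa .$$

Thus $|A'|\le2J^2\kappa$ and $|A|\le3J^2\kappa$. It follows that
$$1\le4J^2\kappa\sqrt m=256J^2m\sqrt\theta=2^{-1/2},$$
which is false.

So the piece receives at most two points from each grid line in direction $i$, that is, at most the fraction $2/J$ of the grid. The fraction of bad points is at most $2^N\cdot2/J=1/2$. □

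**Proof of Theorem 4.2:** Make the choices independently and uniformly. By conditioning on the random input of the algorithm, we may assume that it is deterministic.

Reveal the choices one at a time, with the first query pending at the start. If after choice $j$ the pending query does not reach level $j+1$, call it completed. Its answer is then determined by the revealed choices. So is the next query, which becomes the pending one.

By Lemma 4.4, each new choice completes a query with conditional probability at least $1/4$. By Hoeffding's inequality, the probability that the first $24k$ choices complete fewer than $k$ queries is at most
$$\exp\big(-2(5k)^2/(24k)\big)\le e^{-2k}.$$
Outside this event, $x^k$ is determined by those choices.

If two sequences of grid points first differ at index $i$, their solutions are at distance at least
$$d_i/J-\sum_{l>i}d_l>2d_{i+1}.$$
Hence, once the first $24k$ choices and $x^k$ are fixed, at most one value of $(\omega^{24k},\dots,\omega^{25k-1})$ permits $\|x^k-x^*\|\le d_{25k}$. That value has probability $J^{-mk}\le4^{-k}$.

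We have $\sum_{k\ge1}(e^{-2k}+4^{-k})<1/2$. So with probability greater than $1/2$, $\|x^k-x^*\|>d_{25k}$ for all $k\ge1$. Now (4.3) gives (4.2). □

For a deterministic algorithm the theorem yields a single problem on which (4.2) holds for every $k$. This excludes any R-order greater than one.

**Corollary 4.5:** Let $N=8m$ and $\log(1/\varepsilon)\ge m^3$. Consider the least $k\ge1$ for which some $N$-algorithm achieves $\|x^k-x^*\|\le\varepsilon$, with probability at least $1/2$, on every problem of $\mathcal P_m$. This number lies between two positive absolute multiples of $\sqrt{m\log(1/\varepsilon)}$.

**Proof:** Apply Corollary 3.5 with $\alpha=1/2$, $M=0$, $K=1$, $D=3m$, $x^0=0$, $t_0=\sqrt{2m}$ and $p_0=r=m$. The subproblems have $7m+1\le N$ inequalities, and $m\Lambda=O(m^2)$. This gives the upper bound.

Theorem 4.2 gives $\log(1/\varepsilon)=O(k^2/m+km)$. So $k$ is at least a constant times the smaller of $\sqrt{m\log(1/\varepsilon)}$ and $\log(1/\varepsilon)/m$. Under our hypothesis the first is the smaller. □

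## 5. Updates

We first give the two updates of $W$. Both arguments are standard.

**Lemma 5.1:** Convex bodies with their centers of gravity form a localization rule of index $r$. Ellipsoids form a rule of index $3r^2$.

**Proof:** In the first case let $W^+$ be exactly the set displayed in Definition 2.1. Contract it by the factor $6r/(6r+1)$ toward a maximizer of $w^Tz$ on $W$. The image lies in $\{z\in W:w^T(z-v)\ge0\}$. By Grünbaum's theorem [7], a halfspace whose boundary passes through the center of gravity contains at most the fraction $1-1/e$ of the volume. So the volume ratio is at most $e^{1/6}(1-1/e)<2^{-1/3}$.

In the second case, change coordinates so that $W$ is the unit ball and the cut is $z_1\ge-1/(6r)$. Take

$$W^+=\Big\{z:\ \|z\|^2+\frac1r\Big(z_1+\frac1{6r}\Big)(z_1-1)\le1\Big\}.$$

This ellipsoid contains the required set. Completing the square shows that the squared volume ratio is at most

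$$\frac r{r+1}\Big(1+\frac1{6r^2}+\frac1{4r(r+1)}\Big)^r\le\exp\Big(-\frac5{12(r+1)}\Big)\le2^{-2/(9r)}.\quad\square$$

The ellipsoid update is a scaled rank-one correction and takes $O(r^2)$ operations.

We now remove second derivatives. Let $f$ and the $g_i$ be convex, and suppose that $\nabla_{xx}L\preceq\beta I$ on $\Omega\times U$, where $\beta\ge\alpha$. Use the map (a), so that $B$ depends only on $v$ and $\rho$.

A *cycle* begins at the start of the algorithm, after each cut, and after each halving of $\rho$. At the beginning of a cycle with $B\neq\emptyset$, fix $\hat u\in B$ and set

$$H=2\beta I,\qquad\delta=\delta(\rho)=\frac{\rho^4}{10^4\,n\beta^3}.$$

The matrix $H$ is carried from one iteration to the next within a cycle. Step 3 is replaced by the following.

*Step 3′.* Solve $Q(x,H,B,t)$ for $s$ and put
$$y=\nabla_xL(x+s,\hat u)-\nabla_xL(x,\hat u).$$
If $\|Hs-y\|\le\rho\|s\|$, put $\bar x=x+s$ and go to Step 4. Otherwise replace $H$ by

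$$H-\frac{(Hs-y)(Hs-y)^T}{(Hs-y)^Ts+\delta\|s\|^2}\tag{5.1}$$

and repeat Step 3′.

For $\delta=0$ this would be the symmetric rank-one formula, which is the member $c=y-Hs$ of the family considered by Han. Keeping $H$ above the Hessian is a familiar device in the analysis of that formula; see [22].

**Lemma 5.2:** Suppose that $\|x-x^*\|\le t\le t_0$ and $34n^{3/2}Mt\le\delta$ during a cycle. Put $A=\nabla_{xx}L(x^*,\hat u)$. Then $H\succ A\succeq0$ throughout the cycle, and fewer than $2n$ updates (5.1) are made in it.

**Proof:** Put $G=H-A$ and $\nu=\delta/(17n)$. Since $\rho\le\beta$, we have $\delta\le\beta$ and $\nu\le\rho/2$. By (A1),

$$\|y-As\|\le2\sqrt n\,Mt\,\|s\|\le\nu\|s\|.\tag{5.2}$$

We claim that after $i\le2n$ updates

$$0\prec G\preceq2\beta I,\qquad\|G^{-1}\|\le(1+8i)/\delta\le1/\nu .$$

This holds for $i=0$, because then $\beta I\preceq G\preceq2\beta I$.

Consider an update, scaled so that $\|s\|=1$. Write $z=Hs-y=Gs+e$, where $\|e\|\le\nu$. Since $\|z\|>\rho$, we have $\|Gs\|\ge\rho/2$. So the denominator $c=z^Ts+\delta$ satisfies

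$$c\ge s^TGs\ge\frac{\|Gs\|^2}{2\beta}\ge\frac{\rho^2}{8\beta}.$$

Moreover,

$$c-z^TG^{-1}z=\delta-s^Te-e^TG^{-1}e\in[\delta/2,\,2\delta],\qquad\|G^{-1}z\|\le2 .$$

Hence $G-zz^T/c$ is positive definite. By the Sherman-Morrison formula, the norm of its inverse exceeds $\|G^{-1}\|$ by at most $8/\delta$. This proves the claim.

Each update multiplies $\det G$ by $(c-z^TG^{-1}z)/c\le16\beta\delta/\rho^2$. After $2n$ updates we would have
$$\nu^n\le\det G\le(2\beta)^n(16\beta\delta/\rho^2)^{2n}.$$
This reduces to $1/17\le512/10^4$, which is false. □

**Theorem 5.3:** Let $f$ and the $g_i$ be convex. Assume (A1), (A2), (3.1) with $r=m$, and $\nabla_{xx}L\preceq\beta I$ on $\Omega\times U$ with $\beta\ge\alpha$. Assume also that

$$34n^{3/2}Mt_0\le\delta(\rho_0).\tag{5.3}$$

Run the algorithm with the map (a), Step 3′ and $p=4np_0$. Count every move, every cut and every update (5.1) as an iteration. Then each iteration needs at most one strictly convex subproblem and one new evaluation of $g$, $\nabla f$ and $\nabla g$, and (3.6) holds. Here $p=4mn$ for centers of gravity and $p=12m^2n$ for ellipsoids.

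**Proof:** Halving $\rho$ divides $\delta$ by 16. The $p\ge4$ moves that precede it divide $t$ by at least 16. So $34n^{3/2}Mt\le\delta$ always holds.

Assume that (3.2) has held so far. By Lemma 5.2 the subproblems are strictly convex and Step 3′ terminates. We verify (3.4) for the accepted step $s$, with $A$ and $G$ as in that lemma.

By (5.2), $\|Gs\|\le2\rho\|s\|$. Put $d=s^*-s$, so that $\|d\|\le2\sqrt n\,t$. Optimality of $s$ gives

$$q_H(s^*)+\psi(x^*)\ge q_H(s)+\psi(\bar x)+\tfrac12d^THd .$$

Since $q_A(s)=q_H(s)-\frac12s^TGs$, and likewise at $s^*$,

$$q_A(s^*)+\psi(x^*)-q_A(s)-\psi(\bar x)\ge\tfrac12d^TAd-d^TGs\ge-4n\rho t^2 .$$

Also $\|A-\nabla_{xx}L(x,\hat u)\|\le Mt\le\rho$. Applying (3.3) at $s$ and at $s^*$ gives (3.4). By Lemma 3.2, (3.2) persists.

After $j$ moves and $\ell$ cuts, at most $1+\ell+j/p$ cycles have begun. Lemmas 5.2 and 3.3 give

$$k\le j+2n\,(1+\ell+j/p)\le j+8np_0\,(\Lambda+j/p)=3j+2p\Lambda .$$

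The bound (3.6) follows as in Theorem 3.4. □

Under the hypotheses of Corollary 3.5, conditions (3.1) and (5.3) can be reached from any starting point by the linearization steps used in its proof. Those steps also need only first derivatives.

## 6. Comments

(1) Han regarded the $(n+m)\times(n+m)$ matrix of Garcia-Palomares and Mangasarian [6] as wasteful. The ellipsoid version of Theorem 5.3 keeps an $m\times m$ matrix next to $H$, but for a different purpose: it records which multipliers have been ruled out. We do not know whether the rate $2^{-ck^2}$ can be had with first derivatives and $H$ alone.

(2) The lower bound depends on $\psi$ being available only through the subproblems. It does not apply to methods that inspect an explicit description of $\psi$, or that use nonconvex or nonquadratic subproblems. The dependence on $m$ is sharp for $n=2m$. When $m$ is much larger than $n$, we have not shown that the factor $n$ in the bound $O(n\sqrt{\log(1/\varepsilon)})$ is necessary.

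(3) The rates are R-rates for $x^k$. We claim neither Q-superlinear convergence nor convergence of the multipliers.

(4) We have counted subproblems, solved in exact arithmetic. Exact centers of gravity are expensive, so the ellipsoid rule is the implementable one. The numerical constants were chosen to keep the proofs short, and no computational tests have been made.
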